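\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\mbE}{\mathbb{E}}
\newcommand{\mbP}{\mathbb{P}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\artanh}{\operatorname{artanh}}

\title{Monotone Adversarial Attacks Beyond the Kesten--Stigum Threshold\\ at Every Degree, with Applications to Robust Community Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of two hidden communities when a monotone adversary may add edges inside the communities and delete edges between them. Without the adversary, recovery is possible exactly when the signal-to-noise ratio $\lambda^2$ exceeds the Kesten--Stigum threshold $1$. Moitra, Perry and Wein showed that the adversary moves this threshold in sparse graphs, by an amount that vanishes as the average degree grows. They suggested that the true semirandom threshold might be that of semidefinite programming, which tends to $1$. We show that it is not. For every sufficiently large average degree, from a constant up to half the number of vertices, an explicit monotone attack makes recovery information-theoretically impossible whenever $\lambda^2\le 81/80$. The same holds for Gaussian $\mathbb{Z}_2$-synchronization, and a uniform gap holds over all average degrees bounded away from $1$. The attack follows the proposal of Yi, Mudumbai and Xu to reduce mutual information by a perturbation that depends on both the label and the noise.
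\end{abstract}

\section{Introduction}

The stochastic block model is the standard testbed for clustering algorithms on graphs. With two symmetric communities it has a sharp phase transition: a partition correlated with the truth can be found if and only if a signal-to-noise ratio $\lambda^2$ exceeds $1$ \cite{dkmz,mns15,massoulie,mns18}. This is the Kesten--Stigum threshold. An algorithm that reaches it may, however, depend on fine details of the model. The \emph{semirandom model} of Feige and Kilian \cite{fk} tests for such dependence. It lets an adversary who knows the communities add any number of edges inside them and delete any number of edges between them. We call these changes \emph{monotone attacks}.

Although monotone attacks look helpful, Moitra, Perry and Wein \cite{mpw} proved that for each fixed average degree $k>1$ they make recovery impossible at some $\lambda^2>1$. They also proved that semidefinite programming (SDP) withstands all monotone attacks when $\lambda^2$ exceeds a large constant. Their attack acts only at vertices of degree two, which form a fraction of about $k^2e^{-k}/2$ of the graph. The resulting separation therefore vanishes as $k\to\infty$, and it says nothing about graphs of growing degree.

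Moitra, Perry and Wein asked for the optimal monotone adversary, and remarked that the predicted performance of SDP could indicate the true semirandom threshold \cite[Section 2.3]{mpw}. They also left open whether SDP is robust throughout the range in which it succeeds on random graphs \cite[Section 1.3]{mpw}. On random graphs, the SDP threshold is predicted to be $1+O(1/k)$ \cite{jmr} and is proved to be $1+o_k(1)$ \cite{ms}. Later work has obtained near-optimal semirandom error rates at large signal-to-noise ratio \cite{lm}, and has reached the Kesten--Stigum threshold against adversaries with a small edge budget \cite{ddns}; see also \cite{hhmrs}. To our knowledge, the following question has remained open: \emph{does the semirandom threshold tend to the Kesten--Stigum threshold as the degree grows?}

We show that it does not. Our starting point is the work of Yi, Mudumbai and Xu \cite{ymx}. They define an attack as a conditional distribution $p(E|U,X)$ of a perturbation $E$ given the label $U$ and the data $X$, chosen to minimize $I(U;X+E)$ without reference to any decision system. For Gaussian data $X=U+W$, their optimal perturbation has two degrees of freedom: its correlation with the label $U$ and its correlation with the noise $W$. A monotone attacker cannot use the first to cancel the signal. We find that the second is enough.

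The mechanism is as follows. Call the number of neighbors of a vertex in its own community, minus the number in the other community, its \emph{field}. When the label of the vertex is unknown, the leading information that it gives about its neighbors lies in the \emph{square} of its field. Raising a negative field toward zero is a monotone change, and it lowers this square. Near the threshold, a constant fraction of the vertices have substantially negative fields, however large the degree is.

The idea of helping vertices that disagree with their neighbors is due to \cite{mpw}. Equalized fields are also known to hide a planted partition from spectral methods \cite{bbkmw}. Our impossibility proofs use the second moment method, as in \cite{mns15,bmnn}, and the Hermite expansion of a distribution planted along a hidden direction, as in \cite{dks}. The new ingredient is a monotone attack on the scale of the Gaussian fluctuations of the fields whose second moment can be computed.

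The contributions of this paper are the following.
\begin{itemize}
\item We reduce the analysis of attacks over a subset of vertices to two inequalities in three numbers (Theorem \ref{Thm:Criterion}).
\item We give monotone attacks that make recovery impossible for $\lambda^2\le81/80$, both for Gaussian observations (Theorem \ref{Thm:Gaussian}) and for $n$-vertex graphs of every average degree $k_0\le k\le n/2$, where $k_0$ is an absolute constant (Theorem \ref{Thm:Large}). We also obtain a uniform gap over all degrees bounded away from $1$ (Theorem \ref{Thm:All}).
\item We conclude that for large $k$ the semirandom threshold lies between $81/80$ and $4\ln2+o_k(1)$, and is strictly larger than the SDP threshold. We do not determine its exact value.
\end{itemize}

Section \ref{Sec:Formulation} sets up the problem, and Section \ref{Sec:Subset} proves the general criterion. Section \ref{Sec:Attacks} constructs the attacks. Section \ref{Sec:Limits} gives the upper bound on the threshold, and Section \ref{Sec:Numerical} lists the numerical values used in the proofs.

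{\bf Notations:} Logarithms are natural. We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $H_j$ for the monic Hermite polynomials, so that $H_1(x)=x$ and $H_2(x)=x^2-1$. The restriction of a vector $\sigma$ to $T\subset[n]=\{1,\dots,n\}$ is $\sigma_T$. The symbol $o(\cdot)$ refers to $n\to\infty$, and $o_k(\cdot)$ to $k\to\infty$.

\section{Problem Formulation}\label{Sec:Formulation}

The label vector $U$ is uniform on $\{\pm1\}^n$. Given $U$, the data $X=(X_{uv})_{u<v}$ have independent entries, and we set $X_{vu}=X_{uv}$. In the \emph{graph model},
\begin{align}
X_{uv}\sim{\rm Bernoulli}\big(p(1+\theta U_uU_v)\big),\qquad p=\frac kn\le\frac12,\qquad \lambda^2=\frac{k\theta^2}{1-p}.
\end{align}
Both $k$ and $\theta\in[0,1]$ may depend on $n$. If the two edge probabilities are written $a/n$ and $b/n$, then $k\theta^2=(a-b)^2/(2(a+b))$. In the \emph{Gaussian model}, also called $\mathbb{Z}_2$-synchronization,
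\begin{align}
X_{uv}=\frac{\lambda}{\sqrt n}U_uU_v+W_{uv},\qquad W_{uv}\sim\mcN(0,1).
\end{align}
Its threshold without an attack is also $\lambda^2=1$ \cite{dam}.

The estimator observes $Y=X+E$. The set of monotone attacks is
\begin{align}
\mcP=\{p(E|U,X):\ U_uU_vE_{uv}\ge0\text{ for all }u<v\},
\end{align}
where in the graph model we also require $Y_{uv}\in\{0,1\}$. Only relative labels can be recovered, so the objective of \cite{ymx} takes the form
\begin{align}\label{Eq:Objective}
\inf_{p(E|U,X)\in\mcP}\ \frac1{n^2}\sum_{u\ne v}I(U_uU_v;X+E).
\end{align}
We say that a sequence of attacks \emph{erases the labels} if
\begin{align}
\Delta:=\frac1{n^2}\sum_{u,v}\mbE\big[\mbE[U_uU_v|Y]^2\big]\longrightarrow0 .
\end{align}
For a uniform sign $V$ we have $I(V;Y)\le\mbE[\mbE[V|Y]^2]$, so erasure drives \eqref{Eq:Objective} to zero. It also rules out partial recovery. Indeed, by conditioning on $Y$ and the Cauchy--Schwarz inequality, every estimator $\hat U(Y)\in\{\pm1\}^n$ satisfies $\mbE[\langle\hat U,U\rangle^2]\le n^2\sqrt\Delta$, even if it knows the attack strategy.

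An attacker can raise $\theta$ at fixed $k$ by adding and deleting edges independently. In the Gaussian model it can raise $\lambda$ by adding a multiple of $U_uU_v$. A composition of monotone attacks is monotone, so erasure at one value of $\lambda$ implies erasure at all smaller values.

We bound $\Delta$ by a second moment restricted to correlated pairs of labels.

\begin{lemma}\label{Lem:Second}
Let $U$ have any prior $\pi$ on $\{\pm1\}^n$. Suppose that, given $U=\sigma$, the observation $Y$ has density $L_\sigma$ with respect to a probability measure $Q$. Then for every $\delta>0$,
\begin{align}\label{Eq:Second}
\Delta\le\delta^2+\Big(\sum_{|\langle\sigma,\tau\rangle|\ge\delta n}\pi(\sigma)\pi(\tau)\,\mbE_Q[L_\sigma L_\tau]\Big)^{1/2}.
\end{align}
\end{lemma}

\begin{proof}
(of Lemma \ref{Lem:Second}) Let $U'$ be drawn from the posterior, independently of $U$ given $Y$. Then
\[
\Delta=n^{-2}\,\mbE[\langle U,U'\rangle^2]\le\delta^2+\mbP(|\langle U,U'\rangle|\ge\delta n).
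\]
Put $Z=\sum_\sigma\pi(\sigma)L_\sigma$ and $Z_\delta=\sum_{|\langle\sigma,\tau\rangle|\ge\delta n}\pi(\sigma)\pi(\tau)L_\sigma L_\tau$, so that $Z_\delta\le Z^2$. Since $Y$ has density $Z$, the last probability equals
\[
\mbE_Q\big[1_{\{Z>0\}}Z_\delta/Z\big]\le\mbE_Q\big[\sqrt{Z_\delta}\big]\le\sqrt{\mbE_Q[Z_\delta]}.\qedhere
\]
\end{proof}

\section{Adversarial Attacks Over a Subset of Vertices}\label{Sec:Subset}

Our attacks split the vertices into two sets $T$ and $S$. They leave all pairs inside $T$ and inside $S$ unchanged, and they perturb the rows $(X_{uv})_{u\in T}$ independently over $v\in S$. Each row then contributes one factor to the second moment. Theorem \ref{Thm:Criterion} states what is needed of this factor.

We call $K:[-1,1]\to[0,\infty)$ a \emph{kernel} if $K(\rho)=1+\sum_{j\ge1}a_j\rho^j$ with all $a_j\ge0$. We write
\[
a_+=\sum_{j\ge3}a_j=K(1)-1-a_1-a_2 .
\]

\begin{theorem}\label{Thm:Criterion}
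Fix $\alpha,\beta,\lambda>0$ with $\alpha+\beta=1$ and $\beta\lambda^2<1$, and put $g=\beta\lambda^2/(1-\beta\lambda^2)$. Let $K$ be a kernel such that
\begin{align}
2a_2+ga_1^2&<\frac{\alpha(1-\alpha\lambda^2)}{\beta},\label{Eq:A}\\
a_++\frac g2\,a_+(2a_1+a_+)&<\frac{\alpha}{12\beta}.\label{Eq:B}
\end{align}
In the setting of Lemma \ref{Lem:Second}, let $[n]=T\sqcup S$ with $|T|/n\to\alpha$, and suppose that $\max_\sigma\pi(\sigma)\le2^{-n}e^{o(n)}$. Suppose also that, uniformly over $\sigma,\tau$ in the support of $\pi$,
\begin{align}\label{Eq:Product}
\mbE_Q[L_\sigma L_\tau]\le\exp\Big(\frac{n\lambda^2}{2}(\alpha^2q^2+\beta^2r^2)+o(n)\Big)\prod_{v\in S}K_n(\sigma_v\tau_vq),
\end{align}
where $q=\langle\sigma_T,\tau_T\rangle/|T|$, $r=\langle\sigma_S,\tau_S\rangle/|S|$, and $0\le K_n\le K+o(1)$ uniformly. Then $\Delta\to0$.
\end{theorem}

\begin{proof}
(of Theorem \ref{Thm:Criterion}) Let
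\[
\Lambda(x)=\frac{1+x}2\ln(1+x)+\frac{1-x}2\ln(1-x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}\ge\frac{x^2}2+\frac{x^4}{12}.
\]
There are at most $(n+1)^2$ values of $(q,r)$, and each is attained by at most $4^ne^{-|T|\Lambda(q)-|S|\Lambda(r)}$ pairs $(\sigma,\tau)$. If $|\langle\sigma,\tau\rangle|\ge\delta n$, then $\max(|q|,|r|)\ge\delta$. Hence, for any fixed $\epsilon>0$, the sum in \eqref{Eq:Second} is at most
\begin{align}\label{Eq:Exponent}
\exp\Big(n\max_{\max(|q|,|r|)\ge\delta}\Big[\frac{\lambda^2\alpha^2q^2}2-\alpha\Lambda(q)+\beta\Psi(q,r)\Big]+o(n)\Big),
\end{align}
where
\[
\Psi(q,r)=\frac{\beta\lambda^2r^2}2-\Lambda(r)+\sum_\pm\frac{1\pm r}2\ln\big(K(\pm q)+\epsilon\big).
\]

Let $K_e$ and $K_o$ be the even and odd parts of $K$, evaluated at $q$. Put $z=\beta\lambda^2r$, so that $\beta\lambda^2r^2/2=zr-z^2/(2\beta\lambda^2)$. For positive $y_+,y_-$, Jensen's inequality gives
\[
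\sum_\pm\frac{1\pm r}2\ln y_\pm-\Lambda(r)\le\ln\frac{y_++y_-}2 .
\]
We take $y_\pm=e^{\pm z}(K(\pm q)+\epsilon)$, and then use $\ln\cosh z\le z^2/2$, $\ln y\le y-1$ and $1/g=1/(\beta\lambda^2)-1$. This yields
\begin{align*}
\Psi(q,r)&\le-\frac{z^2}{2\beta\lambda^2}+\ln\cosh z+\ln(K_e+\epsilon+K_o\tanh z)\\
&\le-\frac{z^2}{2g}+K_e-1+|K_o||z|+\epsilon\\
&=K_e-1+\frac g2K_o^2-\frac{(|z|-g|K_o|)^2}{2g}+\epsilon .
\end{align*}
Since the $a_j$ are nonnegative and $|q|\le1$,
\[
K_e-1\le a_2q^2+a_+q^4,\qquad K_o^2\le a_1^2q^2+a_+(2a_1+a_+)q^4 .
\]
Insert these bounds and $\Lambda(q)\ge q^2/2+q^4/12$ into the bracket in \eqref{Eq:Exponent}. The coefficient of $q^2$ is a negative number $-c$ by \eqref{Eq:A}, and the coefficient of $q^4$ is negative by \eqref{Eq:B}. The bracket is therefore at most
\[
-cq^2-\frac{\beta}{2g}\big(\beta\lambda^2|r|-g|K_o(q)|\big)^2+\beta\epsilon .
\]
The first two terms form a continuous nonpositive function that does not depend on $\epsilon$. Because $K_o(0)=0$, it vanishes only at $q=r=0$. For small enough $\epsilon$, the maximum in \eqref{Eq:Exponent} is thus negative. Lemma \ref{Lem:Second} gives $\limsup\Delta\le\delta^2$ for every $\delta>0$.
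\end{proof}

Without an attack, the kernel in both models is $K(\rho)=e^{\alpha\lambda^2\rho}$, and \eqref{Eq:A} reduces exactly to $\lambda^2<1$. Condition \eqref{Eq:B} holds when $\beta$ is small. To pass the Kesten--Stigum threshold, we therefore need a monotone attack that lowers $2a_2+ga_1^2$.

\section{Monotone Attacks Above the Kesten--Stigum Threshold}\label{Sec:Attacks}

In this section we construct such attacks, first for Gaussian observations and then for graphs. Except in Sections \ref{Sec:Rewiring} and \ref{Sec:Bounded}, the parameters are
\begin{align}\label{Eq:Parameters}
\alpha=\frac45,\qquad\beta=\frac15,\qquad\lambda^2=\frac{81}{80},\qquad m:=\lambda\sqrt\alpha=0.9,\qquad g=\frac{81}{319}<0.254 .
\end{align}

\subsection{The Case of Gaussian Observations}

We begin with an attack on one variable $x\sim\mcN(m,1)$. If $x\ge-0.6$, set $x'=x$. Otherwise draw $x'$ from $\mcN(m,1)$ conditioned on $[-0.6,0)$. Then $x'\ge x$, and $x'$ has density $\ell(x)\phi(x)$, where
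\begin{align}\label{Eq:Scalar}
\ell(x)=w(x)e^{mx-m^2/2},\qquad
w(x)=\begin{cases}0,&x<-0.6,\\1+\gamma,&-0.6\le x<0,\\1,&x\ge0,\end{cases}
\qquad\gamma=\frac{\Phi(-1.5)}{\Phi(-0.9)-\Phi(-1.5)}.
\end{align}
For standard normal variables $G,\tilde G$ that are jointly Gaussian with correlation $\rho$, define
\[
K^*(\rho)=\mbE[\ell(G)\ell(\tilde G)].
\]

\begin{lemma}\label{Lem:Scalar}
The function $K^*$ is a kernel, and it satisfies \eqref{Eq:A} and \eqref{Eq:B} with the parameters \eqref{Eq:Parameters}.
\end{lemma}

\begin{proof}
(of Lemma \ref{Lem:Scalar}) The function $\ell$ is nonnegative and square integrable against $\phi$. We have $\mbE[H_i(G)H_j(\tilde G)]=j!\rho^j1_{\{i=j\}}$ \cite[Chapter 11]{odonnell}. Expanding $\ell$ in Hermite polynomials shows that $K^*$ is a kernel with $a_j=(\mbE[H_j(x')])^2/j!$.

The density of $x'-m$ is $\phi(z)\big(1+\gamma1_{\{z<-0.9\}}-(1+\gamma)1_{\{z<-1.5\}}\big)$. Since $\int_{-\infty}^tH_j\phi=-H_{j-1}(t)\phi(t)$, the values in Section \ref{Sec:Numerical} give $\gamma=0.5698$ and
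\begin{align*}
d_1&:=\mbE[H_1(x'-m)]=(1+\gamma)\phi(1.5)-\gamma\phi(0.9)=0.05171,\\
d_2&:=\mbE[H_2(x'-m)]=-1.5(1+\gamma)\phi(1.5)+0.9\gamma\phi(0.9)=-0.16852,
\end{align*}
each with error below $5\cdot10^{-5}$. Therefore
\[
a_1=(m+d_1)^2\in(0.905,0.906),\qquad a_2=\tfrac12(m^2+2md_1+d_2)^2\in(0.269,0.270).
\]
Moreover,
\[
K^*(1)=e^{m^2}\int w(x)^2\phi(x-2m)\,dx\le e^{0.81}\big(1+(2\gamma+\gamma^2)\Phi(-1.8)\big)<2.25\,(1+1.47\cdot0.036)<2.37,
\]
so $a_+<0.2$. The left side of \eqref{Eq:A} is below $0.540+0.254\cdot0.821<0.749$, and its right side is $0.76$. The left side of \eqref{Eq:B} is below $0.2+0.127\cdot0.2\cdot2.012<0.252$, and its right side is $1/3$.
\end{proof}

\begin{theorem}\label{Thm:Gaussian}
In the Gaussian model with $\lambda^2\le81/80$, there is a monotone attack that erases the labels.
\end{theorem}

\begin{proof}
(of Theorem \ref{Thm:Gaussian}) We may assume $\lambda^2=81/80$. Let $T$ consist of the first $\lfloor\alpha n\rfloor$ vertices. For $v\in S$, the normalized field
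\[
x_v=\frac1{\sqrt{|T|}}\sum_{u\in T}U_uU_vX_{uv}
\]
has distribution $\mcN(m_n,1)$ given $U$, where $m_n=\lambda\sqrt{|T|/n}\le m$. Independently for each $v\in S$, apply the scalar attack to $x_v+m-m_n$ to obtain $x_v'\ge x_v$. Set
\[
E_{uv}=U_uU_v\,\frac{x_v'-x_v}{\sqrt{|T|}}\qquad(u\in T,\ v\in S),
\]
and set all other entries of $E$ to zero. This attack is monotone.

Let $Q$ make all entries independent standard normal. Given $U=\sigma$, the row $(Y_{uv})_{u\in T}$ has coordinate $x_v'$ along the unit vector $\sigma_v\sigma_T/\sqrt{|T|}$. Its projection onto the orthogonal complement is an independent standard Gaussian. Its density with respect to $Q$ is therefore $\ell$ evaluated at that coordinate. The unit vectors for $\sigma$ and $\tau$ have inner product $\sigma_v\tau_vq$, so the row contributes the factor $K^*(\sigma_v\tau_vq)$ to $\mbE_Q[L_\sigma L_\tau]$.

Write $\xi_u=\sigma_u\tau_u$. Each unchanged pair contributes $\exp(\lambda^2\xi_u\xi_v/n)$, and the product of these factors is
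\begin{align}\label{Eq:Inside}
\exp\Big(\frac{\lambda^2}{2n}\big(|T|^2q^2+|S|^2r^2-n\big)\Big).
\end{align}
Thus \eqref{Eq:Product} holds with $K_n=K^*$. Lemma \ref{Lem:Scalar} and Theorem \ref{Thm:Criterion} complete the proof.
\end{proof}

Every nonzero entry of the perturbation in Theorem \ref{Thm:Gaussian} has the same sign as the signal. The labels are erased because the size of the perturbation is a function of the noise.

\subsection{Rewiring Attacks on Graphs}\label{Sec:Rewiring}

On a graph we raise fields by moving edges. In this subsection $\alpha\in(0,1)$ and $\lambda>0$ are any fixed numbers, and $k_1\le k\le n/2$ for a constant $k_1>\lambda^2$.

Let $\mathcal{B}$ be the event $|\sum_uU_u|\le n^{2/3}$, whose probability tends to $1$. Outside $\mathcal{B}$ the attacker does nothing. On $\mathcal{B}$ it runs Algorithm \ref{Alg:Rewire}, which is monotone.

\begin{algorithm}[h]
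\caption{Rewiring attack.}\label{Alg:Rewire}
\begin{algorithmic}[1]
\STATE Form $T$ by choosing $\lfloor\alpha n/2\rfloor$ vertices uniformly from each community, and put $S=[n]\setminus T$.
\FOR{each $v\in S$, independently}
\STATE Let $A$ be the set of neighbors of $v$ in $T$. Put $D=|A|$, $J_u=U_uU_v$ for $u\in T$, and $h=\sum_{u\in A}J_u$.
\STATE Draw a value $h'\ge h$ attainable by a $D$-subset of $T$, using a rule that depends only on $(D,h)$ and the model parameters.
\STATE Delete $(h'-h)/2$ uniformly chosen edges from $v$ to $\{u\in A:J_u=-1\}$.
\STATE Add $(h'-h)/2$ uniformly chosen edges from $v$ to $\{u\in T\setminus A:J_u=1\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We use only rules for which
\begin{align}\label{Eq:Weight}
\mbP(h'=j\,|\,D)=w_{n,D}(j)\,\mbP(h=j\,|\,D),\qquad 0\le w_{n,D}\le2 .
\end{align}
Let $\mbE_0$ denote expectation over a uniform $D$-subset $A$ of $T$. Let $J,\tilde J\in\{\pm1\}^T$ each have sum zero, with $\langle J,\tilde J\rangle=\rho|T|$, and let $h,\tilde h$ be their sums over $A$. Define
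\[
\zeta=\artanh\theta+\artanh\frac{p\theta}{1-p},\qquad
\ell_{n,D}(h)=\frac{w_{n,D}(h)e^{\zeta h}}{\mbE_0[e^{\zeta h}]},\qquad
K_{n,D}(\rho)=\mbE_0[\ell_{n,D}(h)\ell_{n,D}(\tilde h)].
\]
The last quantity is well defined because $\rho$ determines $(J,\tilde J)$ up to a permutation of $T$. Finally, put $K_n=\mbE[K_{n,D}]$, where $D$ has its distribution in Algorithm \ref{Alg:Rewire}. Statements about $K_n$ refer to the attainable values of $\rho$, which form a grid of mesh $O(1/n)$ in $[-1,1]$.

We need two classical facts about sampling without replacement. Hoeffding \cite[Theorem 4]{hoeffding} showed that a convex function of the sample sum has expectation no larger than under sampling with replacement. In particular,
\begin{align}\label{Eq:Hoeffding}
\mbE_0[e^{th}]\le e^{t^2D/2}\qquad\text{for all real }t.
\end{align}
Also, if the population values are uniformly bounded and the variance of the sample sum tends to infinity, then the standardized sum is asymptotically normal \cite{hajek}.

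\begin{lemma}\label{Lem:Rewire}
Consider a rewiring attack that satisfies \eqref{Eq:Weight}.
\begin{enumerate}
\item[(i)] If $K_n$ converges uniformly to a kernel satisfying \eqref{Eq:A} and \eqref{Eq:B}, and $\beta\lambda^2<1$, then the attack erases the labels.
\item[(ii)] The random variables $\max_\rho K_{n,D}(\rho)$ have second moments bounded uniformly in $n$ and $k$.
\item[(iii)] Suppose $k\to k_\infty<\infty$. Along a subsequence, $\ell_{n,D}(J_1+\dots+J_D)$ converges for every $D$ to a function $\ell_D$ on $\{\pm1\}^D$, and $K_n$ converges uniformly to the kernel
\begin{align}\label{Eq:SparseKernel}
K(\rho)=\mbE_{D\sim{\rm Poisson}(\alpha k_\infty)}\sum_{B\subset[D]}\hat\ell_D(B)^2\rho^{|B|}.
\end{align}
Here $\hat\ell_D(B)=2^{-D}\sum_J\ell_D(J)\prod_{i\in B}J_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(of Lemma \ref{Lem:Rewire}) (i) Revealing $T$ and the indicator of $\mathcal{B}$ can only increase $\Delta$. We may therefore condition on $\mathcal{B}$ and on $T$, and by symmetry all values of $T$ are equivalent. The conditional prior $\pi$ is supported on the vectors $\sigma$ that satisfy $\mathcal{B}$ and sum to zero on $T$. There are $2^ne^{-o(n)}$ such vectors. On this set,
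\[
\pi(\sigma)\propto\binom{n_+}{|T|/2}^{-1}\binom{n-n_+}{|T|/2}^{-1},
\]
where $n_+$ is the number of positive entries of $\sigma$. Changing $n_+$ by one changes this weight by a bounded factor, and $|n_+-n/2|\le n^{2/3}$. Hence $\pi(\sigma)\le2^{-n}e^{o(n)}$.

Given $U=\sigma$, the rows and the pairs inside $T$ and inside $S$ are independent. Since $J$ has sum zero, the distribution of $D$ does not depend on $\sigma$. The odds of an edge with $J_u=1$ are $e^{2\zeta}$ times the odds of an edge with $J_u=-1$. Given $D$, the original neighborhood thus has density $e^{\zeta h}/\mbE_0[e^{\zeta h}]$ with respect to a uniform $D$-subset. The distribution of the rewired neighborhood is invariant under permutations of $T$ that preserve $J$, so it is uniform given $(D,h')$. By \eqref{Eq:Weight}, its density given $D$ is $\ell_{n,D}$.

Let $Q$ be the product measure under which each pair inside $T$ or inside $S$ is ${\rm Bernoulli}(p)$, and each row is a uniform $D$-subset, with $D$ distributed as above. Row $v$ contributes $K_n(\sigma_v\tau_vq)$ to $\mbE_Q[L_\sigma L_\tau]$. With $\xi_u=\sigma_u\tau_u$, each unchanged pair contributes
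\[
1+\frac{p\theta^2}{1-p}\,\xi_u\xi_v\le\exp(\lambda^2\xi_u\xi_v/n).
\]
By \eqref{Eq:Inside}, the bound \eqref{Eq:Product} holds, and Theorem \ref{Thm:Criterion} applies.

(ii) Jensen's inequality gives $\mbE_0[e^{\zeta h}]\ge1$. By the Cauchy--Schwarz inequality, \eqref{Eq:Weight} and \eqref{Eq:Hoeffding},
\[
K_{n,D}(\rho)\le4\,\mbE_0[e^{2\zeta h}]\le4e^{2\zeta^2D}.
\]
Since $\theta^2\le\lambda^2/k\le\lambda^2/k_1<1$ and $\zeta\le2\artanh\theta$, we have $\zeta^2=O(1/k)$. The variable $D$ is a sum of independent Bernoulli variables and has mean at most $k$. Therefore $\mbE[e^{4\zeta^2D}]\le\exp(k(e^{4\zeta^2}-1))=O(1)$.

(iii) For fixed $D$, the functions $\ell_{n,D}$ are bounded and have a fixed finite domain. A diagonal argument gives the subsequence, and $\hat\ell_D(\emptyset)=1$ because $\mbE_0[\ell_{n,D}]=1$. List the elements of $A$ in random order. The pairs $(J_u,\tilde J_u)_{u\in A}$ are then within total variation distance $O(D^2/n)$ of $D$ independent pairs of uniform signs with correlation $\rho$. Fourier expansion gives $K_{n,D}(\rho)\to\sum_B\hat\ell_D(B)^2\rho^{|B|}$ uniformly in $\rho$. The degree $D$ converges in distribution to ${\rm Poisson}(\alpha k_\infty)$, and (ii) allows us to pass to the limit in the expectation over $D$.
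\end{proof}

\subsection{The Case of Large Average Degree}

We now use the discrete version of the scalar attack, with the parameters \eqref{Eq:Parameters}. For $D\ge1$, put $x=h/\sqrt{D(1-p)}$. Call $D$ \emph{active} if
\[
\mbP(x<-0.6\,|\,D)\le\mbP(-0.6\le x<0\,|\,D).
\]
If $D$ is active and $x<-0.6$, we draw $h'$ from the distribution of $h$ given $D$ and $-0.6\le x<0$. In all other cases we set $h'=h$. This rule satisfies \eqref{Eq:Weight}. Our main result is Theorem \ref{Thm:Large}.

\begin{theorem}\label{Thm:Large}
There is an absolute constant $k_0$ such that, in the graph model with $k_0\le k\le n/2$ and $\lambda^2\le81/80$, a monotone attack erases the labels.
\end{theorem}

\begin{proof}
(of Theorem \ref{Thm:Large}) We may assume $\lambda^2=81/80$. We use the rewiring attack with the rule above, and first show that
\begin{align}\label{Eq:Uniform}
\max_\rho|K_n(\rho)-K^*(\rho)|\to0\quad\text{as }k\to\infty,\text{ uniformly in }n\ge2k .
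\end{align}
By compactness and the continuity of $K^*$, it suffices to prove $K_n(\rho_n)\to K^*(\rho)$ along any sequence with $k\to\infty$, $n\ge2k$ and $\rho_n\to\rho$. Along such a sequence, $D/(\alpha k)\to1$ in probability. By Lemma \ref{Lem:Rewire}(ii), it is then enough to prove $K_{n,D}(\rho_n)\to K^*(\rho)$ for every deterministic sequence $D=(1+o(1))\alpha k$.

Put $\tilde x=\tilde h/\sqrt{D(1-p)}$. Under $\mbE_0$, for real $s$ and $t$, the variable $sx+t\tilde x$ has mean zero and variance
\[
\frac{|T|-D}{(|T|-1)(1-p)}\,(s^2+t^2+2st\rho_n)\longrightarrow s^2+t^2+2st\rho .
\]
If this limit is positive, the central limit theorem for sampling without replacement applies. If it is zero, the variable tends to zero in probability. Thus $(x,\tilde x)$ converges in distribution to $(G,\tilde G)$. By \eqref{Eq:Hoeffding}, every exponential moment of $x$ and of $\tilde x$ stays bounded.

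Since $\theta\to0$, we have $\zeta=(1+o(1))\theta/(1-p)$. Hence $\zeta h=m_nx$ with $m_n=\zeta\sqrt{D(1-p)}\to\lambda\sqrt\alpha=m$. It follows that $\mbE_0[e^{\zeta h}]\to e^{m^2/2}$. It also follows that the distribution of $x$ given $D$ in the graph model tends to $\mcN(m,1)$, so
\[
\gamma_n:=\frac{\mbP(x<-0.6\,|\,D)}{\mbP(-0.6\le x<0\,|\,D)}\longrightarrow\gamma<1 .
\]
Thus $D$ is eventually active, and $w_{n,D}$ is the function $w(x)$ of \eqref{Eq:Scalar} with $\gamma_n$ in place of $\gamma$. Its two discontinuities have Gaussian measure zero. Convergence in distribution and the exponential moment bounds now give $K_{n,D}(\rho_n)\to\mbE[\ell(G)\ell(\tilde G)]$. This proves \eqref{Eq:Uniform}.

Next, every kernel satisfies $|K(\rho)-1-a_1\rho-a_2\rho^2|\le K(1)|\rho|^3$. Suppose that a kernel $K$ is within $\epsilon\le1$ of $K^*$ in the uniform norm. Evaluating at $\rho=\pm\epsilon^{1/3}$ and $\rho=1$ shows that its numbers $a_1,a_2,a_+$ are within $O(\epsilon^{1/3})$ of those of $K^*$. The inequalities in Lemma \ref{Lem:Scalar} are strict, so we can fix $\epsilon>0$ such that every such kernel satisfies \eqref{Eq:A} and \eqref{Eq:B}. Choose $k_0\ge2$ so that the maximum in \eqref{Eq:Uniform} is at most $\epsilon$ whenever $k_0\le k\le n/2$.

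Finally, let $k=k(n)\in[k_0,n/2]$ be arbitrary. Every subsequence has a further subsequence along which $k$ converges in $[k_0,\infty]$. If the limit is infinite, then $K_n\to K^*$ by \eqref{Eq:Uniform}. If it is finite, Lemma \ref{Lem:Rewire}(iii) gives a further subsequence along which $K_n$ converges to a kernel, and this kernel is within $\epsilon$ of $K^*$. In both cases Lemma \ref{Lem:Rewire}(i) gives $\Delta\to0$ along that subsequence. Hence $\Delta\to0$ along the whole sequence.
\end{proof}

Theorem \ref{Thm:Large} covers constant, slowly growing and linear degrees with the same constant $81/80$. The attack treats each vertex of $S$ separately and preserves its degree.

\subsection{The Case of Bounded Average Degree}\label{Sec:Bounded}

For the remaining degrees, a simpler rule suffices. Like the attack of \cite{mpw}, it acts on pairs of disagreeing edges.

\begin{theorem}\label{Thm:All}
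For every $k_1>1$ there is $c>0$ such that, in the graph model with $k_1\le k\le n/2$ and $\lambda^2\le1+c$, a monotone attack erases the labels.
\end{theorem}

\begin{proof}
(of Theorem \ref{Thm:All}) By Theorem \ref{Thm:Large}, it suffices to treat $k\in[k_1,k_0]$. Take $\beta=1/(10\sqrt{k_0})$, $\alpha=1-\beta$ and $\lambda^2=1+c<k_1$. When $D=2$ and $h=-2$, set $h'=0$ with probability $t$. In all other cases set $h'=h$. The constants $t$ and $c$ are chosen below. For large $n$ we have $\mbP(h=-2|D=2)\le\mbP(h=0|D=2)$, so \eqref{Eq:Weight} holds.

By passing to subsequences, we may assume that the average degree converges. We write $k$ for its limit, $\theta=\lambda/\sqrt k$, and $\pi_2=e^{-\alpha k}(\alpha k)^2/2$. In \eqref{Eq:SparseKernel}, $\hat\ell_D(B)=\theta^{|B|}$ for $D\ne2$. For $D=2$, the attack moves mass $s=t(1-\theta)^2/4$ from $(-1,-1)$ equally to $(1,-1)$ and $(-1,1)$. Thus $\hat\ell_2(\{1\})=\hat\ell_2(\{2\})=\theta+s$ and $\hat\ell_2(\{1,2\})=\theta^2-2s$, which gives
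\[
a_1=\alpha\lambda^2+2\pi_2(2\theta s+s^2),\qquad
a_2=\frac{\alpha^2\lambda^4}2+4\pi_2(s^2-\theta^2s),\qquad
a_+=\sum_{j\ge3}\frac{(\alpha\lambda^2)^j}{j!}.
\]

Let $F(k,\lambda,t)$ be the left side of \eqref{Eq:A} minus its right side. At $\lambda=1$ we have $g=\beta/\alpha$ and $\theta\ge k_0^{-1/2}>\beta$. Therefore
\[
F(k,1,0)=\alpha^2+\alpha\beta-\alpha=0,\qquad
\frac{\partial F}{\partial t}(k,1,0)=2\pi_2\theta(1-\theta)^2(\beta-\theta)<0 .
\]
At $(\lambda,t)=(1,0)$ we also have $a_+<0.22$, $a_1<1$ and $g\le1/9$. The left side of \eqref{Eq:B} is then below $1/4$, while its right side is at least $3/4$.

All these quantities are smooth in $(k,\lambda,t)$, and $[k_1,k_0]$ is compact. We can therefore choose first $t>0$ and then $c\in(0,1/80]$ so that \eqref{Eq:A} and \eqref{Eq:B} hold for all $k\in[k_1,k_0]$. Lemma \ref{Lem:Rewire}(i) completes the proof.
\end{proof}

Theorem \ref{Thm:All} contains the separation of \cite{mpw} for each fixed $k>1$, and makes it uniform in the degree.

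\section{Limits of Monotone Attacks}\label{Sec:Limits}

Monotone attacks cannot move the threshold by more than a constant factor \cite{mpw}. For comparison with Theorem \ref{Thm:Large}, we record an explicit constant. The proof combines two standard ideas: a first moment bound, as in \cite{bmnn}, and the monotonicity argument of \cite{fk}.

\begin{theorem}\label{Thm:Upper}
In the graph model, suppose that $\liminf_n\lambda^2/(1+3\theta)>4\ln2$. Let $\hat U$ maximize $f_Y(\tau)=\sum_{u<v}(Y_{uv}-p)\tau_u\tau_v$ over $\tau\in\{\pm1\}^n$. Then there is $\delta>0$ such that, under every monotone attack, $|\langle\hat U,U\rangle|>\delta n$ with probability tending to $1$.
\end{theorem}

\begin{proof}
(of Theorem \ref{Thm:Upper}) Monotonicity gives $E_{uv}(U_uU_v-\tau_u\tau_v)\ge0$ for every $\tau$. Hence $f_Y(\hat U)\ge f_Y(U)$ implies $f_X(\hat U)\ge f_X(U)$.

Condition on $U$, and put $M=p\theta n^2/2$ and $V=n^2p(1-p)(1+2\theta)/2$. The variable $f_X(\tau)$ has mean $p\theta(\langle\tau,U\rangle^2-n)/2$ and variance at most $V$. Since $V/M^2=O(1/n)$, we have $f_X(U)\ge(1-\delta)M$ with probability tending to $1$. If $|\langle\tau,U\rangle|\le\delta n$ with $\delta<1/2$, then $f_X(\tau)$ has mean at most $\delta M$, and Bernstein's inequality gives
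\[
\mbP\big(f_X(\tau)\ge(1-\delta)M\big)\le\exp\Big(-\frac{(1-2\delta)^2M^2}{2V+2M/3}\Big)\le\exp\Big(-\frac{n(1-2\delta)^2\lambda^2}{4(1+3\theta)}\Big).
\]
For small $\delta$ this is $o(2^{-n})$, and a union bound over $\tau$ completes the proof.
\end{proof}

For fixed $k>1$, let $C(k)$ be the semirandom threshold, that is, the supremum of the values of $k\theta^2$ at which some monotone attack makes partial recovery impossible. Theorems \ref{Thm:Large} and \ref{Thm:Upper} give
\begin{align}\label{Eq:Final}
\frac{81}{80}\le\liminf_{k\to\infty}C(k)\le\limsup_{k\to\infty}C(k)\le4\ln2 .
\end{align}

Montanari and Sen \cite{ms} proved that, for every $\epsilon>0$ and all sufficiently large $k$, an SDP-based method achieves partial recovery in the unattacked model when $k\theta^2\ge1+\epsilon$. At $k\theta^2=1.01$ and large $k$, that method therefore succeeds on the random graph, whereas after a monotone attack every estimator fails. So the SDP threshold is not the semirandom threshold, and SDP is not robust to monotone attacks throughout the range in which it succeeds. The exact value of $C(k)$, and of its limit if one exists, remains open.

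\section{Numerical Results}\label{Sec:Numerical}

The only numerical inputs to the proofs are the following standard values, rounded to six decimals and used in Lemma \ref{Lem:Scalar}:
\begin{align*}
\Phi(-0.9)&=0.184060,&\Phi(-1.5)&=0.066807,&\Phi(-1.8)&=0.035930,\\
\phi(0.9)&=0.266085,&\phi(1.5)&=0.129518,&e^{0.81}&=2.247908 .
\end{align*}
Table \ref{Tab:Values} shows the resulting effect of the attack on the normalized field of a vertex in $S$.

\begin{table}[h]
\centering
\caption{Effect of the attack at $\lambda^2=81/80$. Condition \eqref{Eq:A} requires the last column to be below $0.76$.}\label{Tab:Values}
\begin{tabular}{lccccc}
\hline
&Mean&Second moment&$a_1$&$a_2$&$2a_2+ga_1^2$\\
\hline
Without attack&0.900&1.810&0.810&0.328&0.823\\
With attack&0.952&1.735&0.906&0.270&0.748\\
\hline
\end{tabular}
\end{table}

The attack raises the mean of the field, as a monotone attack must, and lowers its second moment. The second effect is the larger one. Only a fraction $\beta\,\Phi(-1.5)\approx1.3\%$ of all vertices have their rows redrawn. The parameters were chosen for ease of verification, and we do not claim that $81/80$ is optimal.

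\end{document}
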